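\documentclass[aps,preprint]{revtex4}
\usepackage{amsfonts}
\usepackage{amsmath}
\usepackage{amssymb}
\newtheorem{theorem}{Theorem}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\title{Connected winning regions and escorting in the quantum game of complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Measure of complexity, escorting, Tsallis entropy, quantum
$f$-divergence, optimal transport}

\begin{abstract}
Several physicists, each with a fixed handicap, compete to describe a quantum
system with $n\geq2$ levels. We ask when the set of states in which a given
physicist wins is always \textit{connected}. The measures of complexity
considered are those of Tops\o e, with a strictly convex $C^2$ generator,
extended to density matrices in the manner of Petz. On a classical bit, all of
them have this property. For density matrices of any fixed size, and thus
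already for one qubit, we show that it holds only for those associated with
\textit{Tsallis entropy} of order $0<q\leq1$. Within the same class, these are
also the only ones for which ensembles with densities bounded above and below
can always be matched optimally by a continuous map.
\end{abstract}

\maketitle

\section{Competition via complexity}

Behind this note lies a general aim: \textit{to recognize the entropy measures
of statistical physics from the way a game of complexity behaves, without
prescribing any algebraic identity.}

In the approach of Tops\o e \cite{Topsoe04,Topsoe06}, Nature chooses a state,
the physicist chooses a description, and a complexity function says what the
pair costs. We take the system to be a quantum system with $n\geq2$ levels.
Nature's \textit{strategy set} $S_I$ consists of all density matrices on
$\mathbb{C}^n$, and that of the physicist, $S_{II}$, of the invertible ones. By
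a \textit{generator} we mean a continuous, strictly convex function $f$ on
$[0,\infty[$ which is of class $C^2$ on $]0,\infty[$ and satisfies
$f(0)=f(1)=0$ and $f'(1)=1$. This includes the analytic generators of
\cite{Topsoe06}. Put $\phi(p,s)=sf(p/s)-f(p)$. If $\rho\in S_I$ and
$\sigma\in S_{II}$ have eigenvalues $p_i$ and $s_j$, with orthonormal
eigenvectors $u_i$ and $v_j$, the \textit{complexity} is
\begin{equation}
\Phi(\rho\Vert\sigma)=\sum_{i,j}|\langle u_i,v_j\rangle|^2\phi(p_i,s_j)
=\sum_j\langle v_j,\phi(\rho,s_j)v_j\rangle\,.\label{Phi}
\end{equation}
For commuting matrices this is the function studied in \cite{Topsoe06}. In
general it is the sum of the \textit{entropy} $-\Tr f(\rho)$ and the
\textit{divergence} of Petz \cite{Petz},
\begin{equation}
D(\rho\Vert\sigma)=\sum_{i,j}|\langle u_i,v_j\rangle|^2
\left(s_jf\Big(\frac{p_i}{s_j}\Big)-p_i+s_j\right).\label{D}
\end{equation}
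The linear terms sum to zero; they are included to make each summand
non-negative.

Tsallis entropy \cite{Tsallis} of order $q>0$ has the generator
$f_q(x)=(x-x^q)/(1-q)$, and then
\begin{equation}
\Phi(\rho\Vert\sigma)=\Tr\rho^q\zeta(\sigma)\quad\mbox{with}\quad
\zeta(s)=\frac{1-s^{1-q}}{1-q}\,.\label{fact}
\end{equation}
For $q=1$, read $f_1(x)=x\ln x$ and $\zeta(s)=-\ln s$. It is shown in
\cite{Topsoe06} that no other analytic generator leads to such a
\textit{factorization} into an escort, which belongs to the system, and a
surprise factor, which belongs to the observer.

Can this separation be detected from the outcome of the game alone? Let
finitely many physicists use strategies $\sigma_0,\dots,\sigma_m\in S_{II}$ and
carry real \textit{handicaps} $w_0,\dots,w_m$, for instance the costs of stating
their theories. The \textit{winning region} of the first of them is
\begin{equation}
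R=\{\rho\in S_I:\ \Phi(\rho\Vert\sigma_0)+w_0\leq\Phi(\rho\Vert\sigma_j)+w_j
\mbox{ for }j=1,\dots,m\}\,.\label{R}
\end{equation}
It is natural to want the range in which a theory is the best one to be in one
piece. So we ask \textit{for which generators all winning regions are
connected}, the empty set being counted as connected.

On a classical alphabet with two letters this is no restriction. If
$\rho=\diag(1-p,p)$ and the $\sigma_j$ are diagonal, then each difference
$\Phi(\rho\Vert\sigma_j)-\Phi(\rho\Vert\sigma_0)$ is monotone in $p$, because
$f'$ increases, and the regions are intervals. We shall see that for a qubit,
and for every larger $n$, only the generators $f_q$ with $q\leq1$ remain.

Other characterizations of the Tsallis divergences start from an identity, such
as a representation of Bregman type, cf.\ Amari \cite{Amari}, or a rule for
product distributions, cf.\ Cruz, Calmon and Yu \cite{Cruz}. Regions without
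handicaps are Voronoi cells. They were described through escort distributions
by Ohara, Matsuzoe and Amari \cite{Ohara} in the classical Tsallis case, and by
Nielsen and Nock \cite{Nielsen} for Bregman divergences of a qubit. With
handicaps, the subject is close to optimal transport. For smooth costs with
injective gradient maps on suitably convex domains, Loeper \cite{Loeper} linked
connectedness of contact sets to the condition of Ma, Trudinger and Wang
\cite{MTW} and to continuity of optimal maps. We borrow his idea of testing with
nearby rivals, but those hypotheses are not available for \eqref{Phi} and we do
not assume them. The stronger property of non-negative cross-curvature was
established by L\'eger, Todeschi and Vialard \cite{Leger} for, among others,
the classical relative entropy and the squared Hellinger and Bures--Wasserstein
distances. We know of no earlier classification of the divergences \eqref{D}
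by any of these properties.

\section{Escorting}

Fix $\sigma=\sigma_0$. The \textit{lead} of $\sigma$ over a rival
$\tau\in S_{II}$ is the continuous function
\[
L_\tau(\rho)=\Phi(\rho\Vert\tau)-\Phi(\rho\Vert\sigma)\,,\qquad\rho\in S_I\,.
\]
The winning regions of $\sigma$ are the finite intersections of sets
$\{L_\tau\geq c\}$.

Consider first $f=f_q$ with $0<q\leq1$. Given $\rho_0,\rho_1\in S_I$ and
$t\in[0,1]$, put $X_t=(1-t)\rho_0^q+t\rho_1^q$. As $X\mapsto\Tr X^{1/q}$ is
convex, $\Tr X_t^{1/q}\leq1$. The trace of $(X_t+\kappa\sigma^q)^{1/q}$
increases strictly to infinity with $\kappa$. Hence there is a unique
$\kappa_t\geq0$ for which
\begin{equation}
\rho_t=\left((1-t)\rho_0^q+t\rho_1^q+\kappa_t\sigma^q\right)^{1/q}\label{path}
\end{equation}
is a state. It depends continuously on $(\rho_0,\rho_1,t)$, and
$\kappa_0=\kappa_1=0$. By \eqref{fact}, every lead is linear in the escort
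$\rho^q$. Since $L_\tau(\sigma)=D(\sigma\Vert\tau)$, we get
\begin{equation}
L_\tau(\rho_t)=(1-t)L_\tau(\rho_0)+tL_\tau(\rho_1)
+\kappa_tD(\sigma\Vert\tau)\,.\label{chord}
\end{equation}
The last term is non-negative. Therefore \eqref{path} contracts any non-empty
winning region, within itself, to any of its points.

For the converse, let $f$ be an arbitrary generator. \textit{From here until
the statement of Theorem \ref{main} we assume that all winning regions are
connected.}

Call a function on $S_I$ a \textit{probe} if it is a uniform limit of positive
multiples of leads of $\sigma$. Then
\begin{equation}
\{F_1\geq c_1,\dots,F_m\geq c_m\}\mbox{ is connected for all probes }F_j
\mbox{ and all reals }c_j\,.\label{probe}
\end{equation}
Indeed, suppose that this set is covered by two disjoint open sets and meets
both. By compactness, they also cover $\bigcap_j\{F_j\geq c_j-2\varepsilon\}$
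for some $\varepsilon>0$. Choose positive multiples $G_j$ of leads with
$|G_j-F_j|\leq\varepsilon$. The winning region
$\bigcap_j\{G_j\geq c_j-\varepsilon\}$ lies between the two sets, so it is
disconnected.

Probes supply an escort even when $\Phi$ does not factorize. Define the
\textit{escort function}
\begin{equation}
\xi(x)=xf'(x)-f(x)\,,\quad\mbox{so that}\quad
\frac{\partial\phi}{\partial s}(p,s)=-\xi\Big(\frac ps\Big)\,,\quad
f(x)=x\int_1^x\frac{\xi(y)}{y^2}\,dy\,.\label{xi}
\end{equation}
For $f_q$ it is $x^q$. In general, $f(x)\leq xf'(x)\leq f(2x)-f(x)$ shows that
$\xi$ extends continuously with $\xi(0)=0$. Further, $\xi(1)=1$, and
$\xi'(x)=xf''(x)$ is non-negative, and positive on a dense set. So $\xi$ is
strictly increasing.

Write $k=n-1$, $\bar s=1-ks$ and $\Delta(s)=\diag(\bar s,s,\dots,s)$ in the
standard basis $e_1,\dots,e_n$. We shall only need strategies
$\sigma=\Delta(s)$ with $0<s<1/n$. The function
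\[
g_s(p)=\phi(p,s)-\phi(p,\bar s)=\int_s^{\bar s}\xi\Big(\frac pu\Big)du
\]
is strictly increasing, and $g_s(0)=0$. The \textit{escort of $\rho$ relative
to $\Delta(s)$} is the Hermitian matrix $\Xi=\Xi^s(\rho)$ with entries
\[
\Xi_{11}=\xi(\rho/\bar s)_{11}\,,\qquad\Xi_{1j}=g_s(\rho)_{1j}\,,\qquad
\Xi_{jl}=\xi(\rho/s)_{jl}\qquad(j,l\geq2)\,.
\]
In the Tsallis case the three functions of $\rho$ appearing here are
proportional.

\textit{The real and imaginary parts of the off-diagonal entries of $\Xi$, the
differences of its diagonal entries, and the negatives of all these are probes.}
To see this, let first $Y$ be Hermitian, traceless and commuting with $\sigma$.
Computing \eqref{Phi} in a common eigenbasis and using \eqref{xi}, we find that
$L_{\sigma+\varepsilon Y}/\varepsilon\to-\Tr Y\Xi$ uniformly as
$\varepsilon\downarrow0$. This covers everything but the entries $\Xi_{1j}$. For
these, note that for a unit vector $v$,
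\begin{equation}
\Phi\big(\rho\,\big\Vert\,sI+(\bar s-s)vv^*\big)
=\Tr\phi(\rho,s)-\langle v,g_s(\rho)v\rangle\,.\label{rot}
\end{equation}
With $v=e_1\cos\varepsilon+\omega e_j\sin\varepsilon$ and $|\omega|=1$, the
lead divided by $\varepsilon$ tends uniformly to
$-2\,\mathrm{Re}(\omega\Xi_{1j})$, as required. We also record that, by
\eqref{xi},
\begin{equation}
L_{\Delta(r)}=-\int_s^r\sum_{j\geq2}\left(\Xi^u_{jj}-\Xi^u_{11}\right)du\,,
\qquad0<r<1/n\,.\label{radial}
\end{equation}

Let $\mathcal{F}$ be the set of states with $\mathrm{Im}\,\Xi_{12}=0$ and with
$\Xi_{lj}=0$ whenever $j\geq3$ and $l\neq j$. It is cut out by probes, and it
can be described explicitly. If $\rho\in\mathcal{F}$ and $j\geq3$, then
$\xi(\rho/s)e_j-\Xi_{jj}e_j$ is a multiple of $e_1$, while $g_s(\rho)e_j$ is
orthogonal to $e_1$. Hence
\[
\langle e_j,g_s(\rho)\xi(\rho/s)e_j\rangle
=\langle e_j,g_s(\rho)e_j\rangle\,\langle e_j,\xi(\rho/s)e_j\rangle\,.
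\]
Two strictly increasing functions are uncorrelated only under a point mass, so
$e_j$ is an eigenvector of $\rho$. It follows that $\mathcal{F}$ consists of the
states $\rho'\oplus\diag(p_3,\dots,p_n)$ with $\rho'$ a real $2\times2$ block.
Let $p_1\geq p_2$ be the eigenvalues of $\rho'$, let $(\cos\theta,\sin\theta)$
be an eigenvector for $p_1$, and put $h=\sin^2\theta$. On $\mathcal{F}$ we then
have
\begin{equation}
\begin{aligned}
\Xi_{11}&=(1-h)\,\xi(p_1/\bar s)+h\,\xi(p_2/\bar s)\,,&
\Xi_{12}&=\sin\theta\cos\theta\,\big(g_s(p_1)-g_s(p_2)\big)\,,\\
\Xi_{22}&=h\,\xi(p_1/s)+(1-h)\,\xi(p_2/s)\,,&
\Xi_{jj}&=\xi(p_j/s)\quad(j\geq3)\,.
\end{aligned}\label{entries}
\end{equation}

\section{Connectedness}

We apply \eqref{probe} to three kinds of subsets of $\mathcal{F}$. The first
produces an exponent $\beta$ and a lower bound for the growth of
\[
W(y)=y\xi'(y)\,.
\]
The second ties the behavior of $f$ near $0$ to the same exponent. With its
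help, the third gives the matching upper bound for $W$. For $0<p,s<1/n$ put
\begin{align*}
V(p,s)&=\xi(p/s)-\xi(\bar p/\bar s)\,,\\
A(p,s)&=\frac{\partial V}{\partial p}
=\frac1s\,\xi'(p/s)+\frac k{\bar s}\,\xi'(\bar p/\bar s)\,,\\
B(p,s)&=\xi(\bar p/s)-\xi(p/s)+k\big(\xi(\bar p/\bar s)-\xi(p/\bar s)\big)\,,\\
C(p,s)&=g_s'(p)+kg_s'(\bar p)\,,\qquad\mbox{where }
g_s'(p)=f'(p/s)-f'(p/\bar s)\,.
\end{align*}
Here $B$ and $C$ are positive, and $V$ is defined and strictly increasing for
$0\leq p\leq1/k$.

\medskip
\textit{Turning the state.} Fix $p$ and $s$ with $\xi'(p/s)>0$ and consider
\[
Z=\{\rho\in\mathcal{F}:\ \Xi_{jj}-\Xi_{11}=V(p,s)\mbox{ for all }j\geq2\}\,.
\]
A state in $Z$ with $\Xi_{12}=0$ is diagonal, hence of the form $\Delta(x)$
with $V(x,s)=V(p,s)$. So $\Delta(p)$ is the only zero of $\Xi_{12}$ in $Z$.

Using \eqref{entries} and $p_1=1-p_2-\dots-p_n$, regard the equations of $Z$ as
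equations for $p_2,\dots,p_n$ with parameter $h$. At $\Delta(p)$ their Jacobian
is $s^{-1}\xi'(p/s)I+\bar s^{-1}\xi'(\bar p/\bar s)J$, with $J$ the matrix of
ones. This is positive definite, so there is a $C^1$ solution $p_j(h)$ near
$h=0$. It defines states $\rho(\theta)\in Z$ for small $|\theta|$, with
$\rho(0)=\Delta(p)$. Along this solution, for any $0<u<1/n$,
\[
\frac{d}{dh}\Big|_{h=0}\sum_{j\geq2}\left(\Xi^u_{jj}-\Xi^u_{11}\right)
=B(p,u)-A(p,u)\,p_1'(0)\,.
\]
For $u=s$ this vanishes, which determines $p_1'(0)$. By \eqref{radial},
$L_{\Delta(r)}(\rho(\theta))$ is a function of $h$ alone, with derivative
\begin{equation}
\int_s^r\left(A(p,u)\frac{B(p,s)}{A(p,s)}-B(p,u)\right)du\label{der}
\end{equation}
at $h=0$. Suppose that \eqref{der} were positive. For small $\theta>0$, the set
$Z\cap\{L_{\Delta(r)}\geq L_{\Delta(r)}(\rho(\theta))\}$ would contain
$\rho(\theta)$ and $\rho(-\theta)$ but not $\Delta(p)$. On this set $\Xi_{12}$
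would take both signs without vanishing, contrary to \eqref{probe}.

Thus \eqref{der} is at most $0$ for all $r$. If $s<r$ and also $\xi'(p/r)>0$,
we may use this twice, the second time with $s$ and $r$ interchanged:
\[
\frac{A(p,s)}{B(p,s)}\geq\frac{\int_s^rA(p,u)\,du}{\int_s^rB(p,u)\,du}
\geq\frac{A(p,r)}{B(p,r)}\,.
\]
By density and continuity, $A(p,s)/B(p,s)$ is non-increasing in $s$ on all of
$]0,1/n[$.

Now fix $y>0$ and $\lambda>1$, compare $s=p/(\lambda y)$ with $s=p/y$, and let
$p\to0$. Then $pA(p,p/y)\to W(y)$, and with $x=y\bar p/p\to\infty$ we obtain
\begin{equation}
\frac{W(\lambda y)+o(1)}{\xi(\lambda x)-\xi(\lambda y)+k+o(1)}\geq
\frac{W(y)+o(1)}{\xi(x)-\xi(y)+k+o(1)}\,.\label{cmp}
\end{equation}
If $\xi$ had a finite limit $\ell$ at infinity, \eqref{cmp} would give
$W(\lambda y)\geq kW(y)/(\ell+k)$ for all $\lambda>1$. Taking $y$ with $W(y)>0$,
we see that $\xi(x)=\int_0^xW(u)\,du/u$ would be unbounded after all. So
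$\xi(x)\to\infty$, and \eqref{cmp} shows that
$\Lambda(\lambda)=\limsup_{x\to\infty}\xi(\lambda x)/\xi(x)$ is finite and
satisfies $W(\lambda y)\geq\Lambda(\lambda)W(y)$ for all $y>0$. Integration
against $dy/y$ gives $\xi(\lambda x)\geq\Lambda(\lambda)\xi(x)$, so the upper
limit is a limit. As in Karamata's theory of regular variation \cite{BGT},
$\Lambda$ is then multiplicative and non-decreasing, hence a power. Thus there
is a $\beta\geq0$ such that
\begin{align}
\xi(px)/\xi(x)&\to p^\beta\quad\mbox{as }x\to\infty\,,\mbox{ for all }p>0\,,
\label{rv}\\
W(\lambda y)&\geq\lambda^\beta W(y)\quad\mbox{for all }y>0\,,\ \lambda>1\,.
\label{lower}
\end{align}
As $W$ is positive on a dense set, \eqref{lower} shows that $\xi'>0$
everywhere. Moreover, by \eqref{xi},
$f'(\infty)=\int_1^\infty\xi(y)y^{-2}dy$. This is finite if $\beta<1$, by
\eqref{rv}. It is infinite if $\beta\geq1$, since then $\xi(y)\geq y$ for
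$y\geq1$.

\medskip
\textit{Leaving a pure state.} In this step we assume that $\beta<1$. As
$s\to0$, $g_s$ then converges uniformly on $[0,1]$ to the increasing concave
function
\[
g(p)=\int_0^1\xi\Big(\frac pu\Big)du=pf'(\infty)-f(p)\,.
\]
By \eqref{rv}, the increasing functions $\psi_s(p)=\xi(p/s)/\xi(1/s)$ converge
to $p^\beta$, locally uniformly on $]0,1]$. Consequently, if $x_s\in[0,1]$ and
$\psi_s(x_s)\to c\in\,]0,1[$, then $x_s\to c^{1/\beta}$, which is to be read as
$0$ when $\beta=0$.

Let $Z_s$ be the set of $\rho\in\mathcal{F}$ for which
\begin{equation}
\Xi_{22}-\Xi_{11}=\tfrac34\xi(1/s)-\tfrac14\xi(1/\bar s)\,,\quad
|\Xi_{12}|\leq\tfrac{\sqrt3}4\,g_s(1)\,,\quad
\Xi_{jj}\leq\Xi_{11}\ \ (j\geq3)\,.\label{Zs}
\end{equation}
It is connected by \eqref{probe}. Since $0\leq\Xi_{11}\leq\xi(n)$, the first and
last conditions give, uniformly on $Z_s$ as $s\to0$,
\begin{equation}
h\psi_s(p_1)+(1-h)\psi_s(p_2)=\tfrac34+o(1)\,,\qquad
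p_j\leq ns\ \ (j\geq3)\,.\label{level}
\end{equation}

The set $Z_s$ contains the pure state with $p_1=1$ and $\theta=\pi/3$, where
$\psi_s(p_2)=0$. By the intermediate value theorem it also contains a state
$\diag(1-x_s,x_s,0,\dots,0)$. Here $\psi_s(x_s)\to3/4$, so $\lim x_s\leq3/4$
and $\lim\psi_s(1-x_s)\geq1/4$. Fix $0<\eta<1/4$. For small $s$, the diagonal
state has $\psi_s(p_2)>\eta$, and by connectedness some state in $Z_s$ has
$\psi_s(p_2)=\eta$. For these states, \eqref{level} shows that as $s\to0$,
\[
p_2\to z=\eta^{1/\beta}\,,\qquad p_1\to1-z\,,\qquad
h\to h_\eta=\frac{3/4-\eta}{(1-z)^\beta-\eta}\,.
\]
In the limit, the middle condition of \eqref{Zs} becomes
\[
\sqrt{h_\eta(1-h_\eta)}\,\big(g(1-z)-g(z)\big)\leq\tfrac{\sqrt3}4\,g(1)\,.
\]
Now let $\eta\to0$. Since $\beta<1$, we have $z=o(\eta)$. Hence
$g(1-z)=g(1)+o(\eta)$ and $h_\eta=3/4-\eta/4+o(\eta)$, and the square root
equals $\frac{\sqrt3}4(1+\eta/3+o(\eta))$. It follows that
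$g(z)\geq(g(1)/3+o(1))\,\eta$. This rules out $z=0$, and we conclude that
\begin{equation}
\beta>0\quad\mbox{and}\quad g(z)\geq\tfrac14g(1)\,z^\beta
\mbox{ for all small }z>0\,.\label{fold}
\end{equation}
In particular, as $g$ is concave and $\beta<1$, $g'(z)\to\infty$ as $z\to0$.

\medskip
\textit{Turning the rival.} Again let $\beta\geq0$ be arbitrary. The states in
$\mathcal{F}$ with $\Xi_{12}=0$ and $\Xi_{22}=\dots=\Xi_{nn}$ form the segment
$\{\Delta(p):0\leq p\leq1/k\}$. By \eqref{probe}, every lead is quasi-concave
on this segment. Given a real $c$, take the rival $\tau=rI+(\bar r-r)vv^*$ with
$r=s+c\varepsilon$ and $v=\sqrt{1-\varepsilon}\,e_1+\sqrt\varepsilon\,e_2$. By
\eqref{rot} and \eqref{radial},
\[
\frac1\varepsilon L_\tau(\Delta(p))
=g_r(\bar p)-g_r(p)-\frac k\varepsilon\int_s^rV(p,u)\,du
\ \longrightarrow\ g_s(\bar p)-g_s(p)-ckV(p,s)
\]
as $\varepsilon\downarrow0$. The limit is quasi-concave in $p$ for every $c$.
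Choosing $c$ so that it takes equal values at two given points, we see that
$g_s(\bar p)-g_s(p)$ is a concave function of the variable $V(p,s)$. Its
derivative in that variable is $-C/A$. Hence $C(p,s)/A(p,s)$ is non-decreasing
in $p$.

Fix $y>0$ and $\lambda>1$, compare $p=\lambda ys$ with $p=ys$, and let $s\to0$.
Since $sA(ys,s)\to\xi'(y)>0$,
\begin{equation}
\frac{\xi'(\lambda y)}{\xi'(y)}\leq\liminf_{s\to0}
\frac{C(\lambda ys,s)}{C(ys,s)}\,,\label{ratio}
\end{equation}
and here, by the definition of $C$,
\begin{equation}
C(ys,s)=-f'(ys/\bar s)+kf'(1/s-ky)+O(1)\,.\label{Casymp}
\end{equation}

If $\beta\geq1$, then $f'(\infty)=\infty$, so the main part of \eqref{Casymp}
tends to infinity. It also decreases with $y$. The right-hand side of
\eqref{ratio} is therefore at most $1$, that is,
$W(\lambda y)\leq\lambda W(y)$. So $\beta=1$ and equality holds in
\eqref{lower}.

If $\beta<1$, put $z=ys/\bar s$. Then $C(ys,s)=g'(z)+O(1)$ and
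$C(\lambda ys,s)=g'(\lambda z)+O(1)$, and both tend to infinity. Let
$0<c<\xi'(\lambda y)/\xi'(y)$. By \eqref{ratio}, $g'(\lambda z)\geq cg'(z)$ for
all small $z$, and integration from $0$ gives $g(\lambda z)\geq\lambda c\,g(z)$.
Hence $g(\lambda^{-j})=O((\lambda c)^{-j})$ as $j\to\infty$, and \eqref{fold}
forces $\lambda c\leq\lambda^\beta$. Thus
$W(\lambda y)\leq\lambda^\beta W(y)$, and equality holds in \eqref{lower} in
this case too.

In both cases $0<\beta\leq1$ and $W$ is a multiple of $y^\beta$. From
$\xi(0)=0$ and $\xi(1)=1$ we get $\xi(y)=y^\beta$, and \eqref{xi} gives
$f=f_\beta$. Combining this with \eqref{path} and \eqref{chord}, and noting that
(ii) and (iii) below each imply (i), we arrive at the main result.

\begin{theorem}\label{main}
Fix $n\geq2$, let $f$ be a generator (in particular strictly convex and $C^2$),
and let $\Phi$ be given by \eqref{Phi}. The following are equivalent:
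\begin{itemize}
\item[(i)] For all strategies and handicaps, the winning region \eqref{R} is
connected.
\item[(ii)] Every non-empty winning region is contractible.
\item[(iii)] For each $\sigma\in S_{II}$, any two states $\rho_0,\rho_1$ are
joined by a continuous path along which
$L_\tau(\rho_t)\geq(1-t)L_\tau(\rho_0)+tL_\tau(\rho_1)$ for all
$\tau\in S_{II}$.
\item[(iv)] $f=f_q$ for some $0<q\leq1$, so that $\Phi$ factorizes as in
\eqref{fact}.
\end{itemize}
\end{theorem}

Condition (iii) is non-negative cross-curvature in the sense of \cite{Leger},
with continuous paths. Loeper's maximum principle, in which the right-hand side
is replaced by the smaller of the two end values, lies between (iii) and (i).
It is therefore equivalent to (iv) as well.

\section{Matching}

The theorem has a consequence for mixed strategies. Let $U$ be a non-empty open
convex set of states with closure $\overline U\subseteq S_{II}$. Let $\mu$ and
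$\nu$ be probability measures on $S_I$ and on $U$ whose densities, with respect
to Lebesgue measure in dimension $d=n^2-1$, are bounded away from $0$ and
$\infty$. We call such a pair \textit{regular}. A coupling of $\mu$ and $\nu$ is
\textit{optimal} if it minimizes the mean of $\Phi$. A \textit{continuous
matching} is a continuous map $T:U\to S_I$ such that the law of
$(T(\sigma),\sigma)$ under $\nu$ is an optimal coupling. We ask when one always
exists. Apart from the case $q=1$, the arguments are adapted from Loeper
\cite{Loeper}.

We use Kantorovich duality in the following form, cf.\
\cite[Chapter 1]{Santambrogio}. As $\Phi$ is continuous on the compact set
$S_I\times\overline U$, optimal couplings exist, and there are functions $a$ and
$b$, with the modulus of continuity of $\Phi$, such that
\begin{equation}
a(\rho)+b(\sigma)\leq\Phi(\rho\Vert\sigma)\label{dual}
\end{equation}
everywhere, with equality on the support of every optimal coupling. Let $K$ be
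the compact set on which equality holds.

Let $f=f_q$ with $q<1$, and let $\sigma\in U$. Since $\sigma$ is in the support
of $\nu$, some $\rho$ satisfies $(\rho,\sigma)\in K$. Suppose that two distinct
states $\rho_0,\rho_1$ do. Then $L_\tau(\rho_i)\geq b(\tau)-b(\sigma)$ for
$i=0,1$ and all $\tau\in\overline U$, whereas
$L_\tau(\rho)\leq b(\tau)-b(\sigma)$ for $(\rho,\tau)\in K$. For such a pair,
\eqref{chord} gives
\begin{equation}
\kappa_tD(\sigma\Vert\tau)\leq L_\tau(\rho_t)-L_\tau(\rho)
=\Tr(\rho_t^q-\rho^q)\big(\zeta(\tau)-\zeta(\sigma)\big)\,.\label{tube}
\end{equation}
Restrict $t$ to a compact subinterval of $]0,1[$ on which $\rho_t$ is not
constant. By strict convexity of $\Tr X^{1/q}$, $\kappa_t$ has a positive lower
bound there, so the arc consists of invertible states. In the Hilbert--Schmidt
norm, \eqref{D} gives $D(\sigma\Vert\tau)\geq c\Vert\tau-\sigma\Vert^2$ on
$\overline U$ for some $c>0$. If $\Vert\rho-\rho_t\Vert\leq\delta$ with $\delta$
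small, the right-hand side of \eqref{tube} is
$O(\delta\Vert\tau-\sigma\Vert)$, and so $\Vert\tau-\sigma\Vert=O(\delta)$. An
optimal coupling thus sends the $\delta$-neighborhood of the arc, whose
$\mu$-measure is at least of order $\delta^{d-1}$, into a ball of $\nu$-measure
$O(\delta^d)$. This is impossible for small $\delta$. Hence, over $U$, the set
$K$ is the graph of a map $T$. As $K$ is compact, $T$ is a continuous matching.

For $q=1$, replace $\sigma$ by the traceless part $H$ of $\ln\sigma$. This is a
diffeomorphism, and $\Phi$ equals $-\Tr\rho H$ plus a function of $H$ alone. The
problem is then transport with quadratic cost. Caffarelli's theorem
\cite{Caffarelli} says that the optimal map from a bounded domain to a bounded
convex domain, with densities bounded away from $0$ and $\infty$, is continuous
in the interior. As $S_I$ is convex, a continuous matching exists.

For any other generator, Theorem \ref{main} provides a winning region $R$ which
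is covered by two disjoint open sets $O_1,O_2$ and meets both. We may take
$\sigma_0,\dots,\sigma_m$ distinct. Let $\mu$ be uniform on $S_I$. After
lowering $w_0$ slightly, we still have $R\subseteq O_1\cup O_2$, and now
$\mu(R\cap O_i)>0$ for $i=1,2$. Put
$a_*(\rho)=\min_j(\Phi(\rho\Vert\sigma_j)+w_j)$ and let $j(\rho)$ be the least
index attaining the minimum. The law $\gamma_*$ of $(\rho,\sigma_{j(\rho)})$
minimizes $\Phi$ plus handicap pointwise. It is therefore an optimal coupling
of $\mu$ and its second marginal $\nu_*$, and $\nu_*(\{\sigma_0\})=\mu(R)$.

Choose $U$ containing all the $\sigma_j$, and probability measures $\nu_l$ with
smooth positive densities on $\overline U$ which converge weakly to $\nu_*$.
Suppose that each pair $(\mu,\nu_l)$ has a continuous matching $T_l$. Normalize
the functions in \eqref{dual} by $b_l(\sigma_0)=-w_0$. Along a subsequence,
$(a_l,b_l)$ converges uniformly to a pair $(a,b)$ satisfying \eqref{dual}, and
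the couplings converge to a coupling $\gamma$ of $\mu$ and $\nu_*$. Then
\[
\int(a+b)\,d\gamma_*=\int(a+b)\,d\gamma=\int\Phi\,d\gamma
\geq\int\Phi\,d\gamma_*\,,
\]
so equality holds in \eqref{dual} almost everywhere for $\gamma_*$. Hence
$a(\rho)-a_*(\rho)=-b(\sigma_{j(\rho)})-w_{j(\rho)}$ for almost all $\rho$. The
continuous function $a-a_*$ thus takes only finitely many values on the
connected set $S_I$, and it vanishes almost everywhere on $R$. So $a=a_*$.

The compact sets
$R_\varepsilon=\{\rho:\Phi(\rho\Vert\sigma_0)+w_0\leq a_*(\rho)+\varepsilon\}$
decrease to $R$. Choose $\varepsilon>0$ so that
$R_\varepsilon\subseteq O_1\cup O_2$ and $\mu(R_\varepsilon\cap O_i)<\mu(R)$ for
$i=1,2$. By continuity,
$a_l(T_l(\sigma))+b_l(\sigma)=\Phi(T_l(\sigma)\Vert\sigma)$ throughout $U$.
Therefore $T_l(N)\subseteq R_\varepsilon$ for a small open ball $N$ around
$\sigma_0$ and all large $l$. Being connected, $T_l(N)$ lies in one of the
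$O_i$. Hence $\nu_l(N)\leq\max_i\mu(R_\varepsilon\cap O_i)<\mu(R)$, which
contradicts $\liminf\nu_l(N)\geq\nu_*(N)\geq\mu(R)$. This establishes our
second result.

\begin{theorem}
Fix $n\geq2$, let $f$ be a generator and let $\Phi$ be given by \eqref{Phi}.
Every regular pair $(\mu,\nu)$ has a continuous matching if and only if $f=f_q$
for some $0<q\leq1$. For any other generator there is a counterexample in which
$\mu$ is uniform and $\nu$ has a smooth density.
\end{theorem}

\section{Conclusions}

For complexity functions of the form \eqref{Phi}, factorization need not be
postulated. It follows once every winning region is required to be connected,
and the same requirement confines the order of the entropy to $0<q\leq1$. One
qubit is enough, whereas one classical bit excludes nothing. For a qubit,
\eqref{probe} was never applied with more than six inequalities, so any other
generator already has a disconnected region in some competition among at most
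seven physicists.

The handicaps cannot be left out of Theorem \ref{main}. Without them,
\eqref{fact} shows that the regions are convex in the escort state
$\rho^q/\Tr\rho^q$ for every $q>0$, as in the classical case \cite{Ohara}. We
have not determined which generators have connected regions in that weaker
sense. Nor have we treated extensions of the classical complexity functions to
density matrices other than \eqref{Phi}.

\begin{thebibliography}{99}

\bibitem{Amari}
S.~Amari.
\newblock $\alpha$-divergence is unique, belonging to both $f$-divergence and
Bregman divergence classes.
\newblock {\em IEEE Trans. Inform. Theory}, 55:4925--4931, 2009.

\bibitem{BGT}
N.~H. Bingham, C.~M. Goldie, and J.~L. Teugels.
\newblock {\em Regular Variation}.
\newblock Cambridge University Press, 1987.

\bibitem{Caffarelli}
L.~A. Caffarelli.
\newblock The regularity of mappings with a convex potential.
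\newblock {\em J. Amer. Math. Soc.}, 5:99--104, 1992.

\bibitem{Cruz}
R.~Cruz, F.~P. Calmon, and Q.~Yu.
\newblock A complete characterization of tensorizable $f$-divergences.
\newblock arXiv:2608.28556, 2026.

\bibitem{Leger}
F.~L\'eger, G.~Todeschi, and F.-X. Vialard.
\newblock Nonnegative cross-curvature in infinite dimensions: synthetic
definition and spaces of measures.
\newblock arXiv:2409.18112, 2024.

\bibitem{Loeper}
G.~Loeper.
\newblock On the regularity of solutions of optimal transportation problems.
\newblock {\em Acta Math.}, 202:241--283, 2009.

\bibitem{MTW}
X.-N. Ma, N.~S. Trudinger, and X.-J. Wang.
\newblock Regularity of potential functions of the optimal transportation
problem.
\newblock {\em Arch. Ration. Mech. Anal.}, 177:151--183, 2005.

\bibitem{Nielsen}
F.~Nielsen and R.~Nock.
\newblock Quantum Voronoi diagrams and Holevo channel capacity for 1-qubit
quantum states.
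\newblock In {\em Proc. IEEE Int. Symp. Information Theory}, 2008.

\bibitem{Ohara}
A.~Ohara, H.~Matsuzoe, and S.~Amari.
\newblock Dually flat structure with escort probability and its application to
alpha-Voronoi diagrams.
\newblock arXiv:1010.4965, 2010.

\bibitem{Petz}
D.~Petz.
\newblock Quasi-entropies for finite quantum systems.
\newblock {\em Rep. Math. Phys.}, 23:57--65, 1986.

\bibitem{Santambrogio}
F.~Santambrogio.
\newblock {\em Optimal Transport for Applied Mathematicians}.
\newblock Birkh\"auser, 2015.

\bibitem{Topsoe04}
F.~Tops{\o}e.
\newblock Entropy and equilibrium via games of complexity.
\newblock {\em Physica A}, 340:11--31, 2004.

\bibitem{Topsoe06}
F.~Tops{\o}e.
\newblock Factorization and escorting in the game-theoretical approach to
non-extensive entropy measures.
\newblock {\em Physica A}, 365:91--95, 2006; arXiv:cond-mat/0510105.

\bibitem{Tsallis}
C.~Tsallis.
\newblock Possible generalization of Boltzmann-Gibbs statistics.
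\newblock {\em J. Stat. Phys.}, 52:479--487, 1988.

\end{thebibliography}

\end{document}
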